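# A Short Proof of the Regret Bound for Linear Mixtures of Tree Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**—We revisit the theorem of Vanli and Kozat that a tree based regressor can efficiently compete, with logarithmic regret, against every linear combination of the doubly exponentially many partitions of a tree. The original proof counts the partitions that share each pair of nodes. We replace this count by one average per node, which gives a single short proof for hard and soft separators. The estimates, the hypotheses and the constant are unchanged. For depth $d$ and dimension $m$, the cost per sample falls from $O(md2^d)$ to $O(md)$ with hard separators, and from $O(m4^d)$ to $O(m2^d)$ with soft ones. We also observe that the original strong convexity hypothesis can hold only at depth zero, and we prove logarithmic regret under a blockwise condition that can hold at any depth.

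## I. Introduction

Piecewise linear models on trees are a standard tool of adaptive nonlinear regression [1], [2]. A tree can be pruned in doubly exponentially many ways, and the right pruning is rarely known in advance. Context tree methods [3]–[5] therefore mix all prunings and compete with the best one. Vanli and Kozat [1] compete instead with the best *linear combination* of the prunings. Their main result [1, Theorems 1 and 3] is an $O(\ln n)$ regret bound for their decision fixed tree (DFT) and decision adaptive tree (DAT) regressors.

Their proof has two parts. The shorter one is the gradient descent analysis of Hazan, Agarwal and Kale [6], for which compact proofs are now available [7, Sec. 2.2], [8, Sec. 3.7]. The longer one evaluates the mixture. It multiplies out weights and outputs, counts in three cases the models that contain a given pair of nodes, and collects the terms. We know of no later simplification of this part. The follow-up work [9] still quotes $O(m4^d)$ for the DAT regressor, and lowers the dependence on $d$ by giving up the mixture.

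Here we avoid pairs of nodes. Once one node of a model is fixed, the rest of the model is a free choice of a pruning in each subtree that hangs off the path to that node. The mean weight of such a model is thus a sum of subtree averages. This observation *i)* removes the pair counts and their case analysis, *ii)* covers both kinds of separators, and *iii)* lowers the complexity by a factor of order $2^d$.

The remaining ingredients are known, although we prove everything that we use. Node weights are from [1]. The regret step is the one-step identity for the LMS update [10], with the step size of [6] and the potential of [7]; we claim no novelty for it. Factoring a sum over prunings along a path is the idea behind [3], [4], and propagating averages in this way is an instance of the expectation computations used in parsing [11].

Section II fixes the setting. Section III proves the theorem for hard separators, followed by its blockwise version. Section IV treats soft separators. Section V compares complexities and examines the hypotheses, and Section VI concludes.

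## II. Problem Description

Boldface letters denote column vectors, and $\|\cdot\|$ is the Euclidean norm. At time $t$ we see $\mathbf x_t\in\mathbb R^m$, output an estimate $\hat d_t$, and then learn $d_t\in\mathbb R$. The error is $e_t=d_t-\hat d_t$.

### A. Partitions on a Tree

The nodes are the binary strings $p$ of length $l(p)\le d$. The root is the empty string $\epsilon$, the children of $p$ are $p0$ and $p1$, and the height of $p$ is $h(p)=d-l(p)$.

A *pruning at $q$* is either $\{q\}$ or, if $h(q)>0$, the union of a pruning at $q0$ and a pruning at $q1$. There are $\beta_{h(q)}$ of them, where $\beta_0=1$ and $\beta_{h+1}=\beta_h^2+1$. The prunings at the root are the *models* $\mathcal M_1,\dots,\mathcal M_{\beta_d}$.

Each inner node has a separator value $s_{t,p}\in[0,1]$, computed from $\mathbf x_t$ in $O(m)$ operations. Set
$$\alpha_{t,\epsilon}=1,\qquad \alpha_{t,p0}=\alpha_{t,p}s_{t,p},\qquad \alpha_{t,p1}=\alpha_{t,p}(1-s_{t,p}).$$
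Each node holds a weight $w_{t,p}$ and a linear regressor $\mathbf v_{t,p}$, both initialized arbitrarily. Its output is $\hat\delta_{t,p}=\alpha_{t,p}\mathbf v_{t,p}^T\mathbf x_t$.

### B. The Mixture

The model outputs and model weights form vectors $\mathbf z_t,\mathbf w_t\in\mathbb R^{\beta_d}$, which define the estimate:
$$z_t^{(k)}=\sum_{p\in\mathcal M_k}\hat\delta_{t,p},\qquad w_t^{(k)}=\sum_{p\in\mathcal M_k}w_{t,p},\qquad \hat d_t=\mathbf w_t^T\mathbf z_t. \tag{1}$$
As in [1], the nodes are trained by
$$w_{t+1,p}=w_{t,p}+\mu_te_t\hat\delta_{t,p},\qquad \mathbf v_{t+1,p}=\mathbf v_{t,p}+\mu_te_t\alpha_{t,p}\mathbf x_t. \tag{2}$$
With $e_t(\mathbf w)=d_t-\mathbf w^T\mathbf z_t$, the regret is
$$R_n=\sum_{t=1}^n e_t^2-\min_{\mathbf w\in\mathbb R^{\beta_d}}\sum_{t=1}^n e_t^2(\mathbf w).$$
The task is to bound $R_n$ and to evaluate (1) without listing the models. Complexities count arithmetic operations per sample, after an initialization of cost $O(m2^d)$.

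## III. Mixtures with Hard Separator Functions

In this section $s_{t,p}\in\{0,1\}$. Hence $\alpha_{t,p}=1$ along one path from the root to a leaf, which we call the *active path*, and $\alpha_{t,p}=0$ elsewhere.

**Theorem 1:** *Algorithm 1 below produces the estimates (1) of the DFT regressor in $O(m(d+1))$ operations per sample. Suppose that, for all $t$, the function $e_t^2(\mathbf w)$ is $\lambda$-strongly convex, $\|\nabla e_t^2(\mathbf w_t)\|\le A$, and $\mu_t=2/(\lambda t)$. Then, for all $n\ge1$,*
$$R_n\le \frac{A^2}{2\lambda}\,(1+\ln n).$$

This is [1, Theorem 1], with the step size, gradient bound and constant that are specified inside its proof. Section V-B shows that the gradient bound cannot simply be dropped.

The convexity hypothesis is very restrictive. The Hessian $2\mathbf z_t\mathbf z_t^T$ has rank at most one, so strong convexity on $\mathbb R^{\beta_d}$ forces $\beta_d=1$, that is, $d=0$. Our proof does not exploit this degeneracy, and its main identity also yields the following statement for deeper trees.

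**Theorem 2:** *Suppose that $|d_t|\le D$ and $\|\mathbf z_t\|\le Z$ for all $t$, and let $V$ be the span of all the $\mathbf z_t$. Suppose that, for some integer $L\ge1$ and some $\lambda>0$,*
$$\frac1L\sum_{t=j}^{j+L-1}(\mathbf u^T\mathbf z_t)^2\ge\frac\lambda2\|\mathbf u\|^2\qquad\text{for all }\mathbf u\in V,\quad j=1,\,L+1,\,2L+1,\dots \tag{3}$$
*Then $\mu_t=2/(\lambda t)$ gives $R_n\le C(1+\ln n)$ for all $n\ge1$, where $C$ depends only on $D,Z,\lambda,L$ and $\|\mathbf w_1\|$. This holds however the node regressors are trained.*

Condition (3) is the classical persistence of excitation condition [12], restricted to $V$. The closest regret bound we know is Garber's [13]. It concerns gradient descent over a polytope and requires curvature on a common subspace in each round, at least in expectation. Theorem 2 is a supplement and is not needed for Theorem 1.

### A. Proof of Theorem 1 and Construction of Algorithm 1

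We first evaluate (1), omitting the time index. Let $a_q$ be the average, over all prunings at $q$, of the sum of their node weights. One of these prunings is $\{q\}$, and the others are all unions of a pruning at $q0$ with one at $q1$. Therefore
$$a_q=w_q\ \text{ at a leaf},\qquad a_q=\frac{w_q+(\beta_{h(q)}-1)(a_{q0}+a_{q1})}{\beta_{h(q)}}\ \text{ otherwise}. \tag{4}$$

Let $\mathcal B(p)$ be the set of children *not* taken on the walk from the root to $p$. A model that contains $p$ consists of $p$ and one freely chosen pruning at each $q\in\mathcal B(p)$. So there are $\gamma_p$ such models and their mean weight is $w_p+b_p$, where
$$\gamma_p=\prod_{q\in\mathcal B(p)}\beta_{h(q)},\qquad b_p=\sum_{q\in\mathcal B(p)}a_q .$$
In (1), the output $\hat\delta_p$ is multiplied by the total weight of these models. Hence
$$\hat d=\sum_p\kappa_p\hat\delta_p,\qquad \kappa_p=\gamma_p(w_p+b_p). \tag{5}$$

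Only the active path contributes to (5) or is changed by (2). Since $a_q$ depends only on the weights at and below $q$, the averages off that path do not change either. The following algorithm therefore computes (1) at the stated cost.

> **Algorithm 1.** Initialize the averages by (4). At each time $t$:
>
> 1. Set $\gamma=1$, $b=0$, $\hat d_t=0$, and walk down the active path. At each node $p$, add $\gamma(w_p+b)\,\mathbf v_p^T\mathbf x_t$ to $\hat d_t$. On each descent, with $q$ the child not taken, multiply $\gamma$ by $\beta_{h(q)}$ and add $a_q$ to $b$.
> 2. Observe $d_t$ and walk back to the root, applying (2) and then (4) at each node.

We next bound the regret. Summing the weight update in (2) over the nodes of each model gives $\mathbf w_{t+1}=\mathbf w_t+\mu_te_t\mathbf z_t$. Fix any $\mathbf w$ and put
$$c=\lambda/2,\qquad \mathbf u_t=\mathbf w_t-\mathbf w,\qquad \Phi_t=c(t-1)\|\mathbf u_t\|^2,\qquad Q_t(\mathbf u)=c\|\mathbf u\|^2-(\mathbf u^T\mathbf z_t)^2 .$$
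Square the relations $e_t(\mathbf w)=e_t+\mathbf u_t^T\mathbf z_t$ and $\mathbf u_{t+1}=\mathbf u_t+e_t\mathbf z_t/(ct)$. The cross terms cancel, and we get
$$e_t^2-e_t^2(\mathbf w)+\Phi_{t+1}-\Phi_t=Q_t(\mathbf u_t)+\frac{\|e_t\mathbf z_t\|^2}{ct}. \tag{6}$$
Strong convexity says that $Q_t\le0$, and the gradient bound says that $\|e_t\mathbf z_t\|\le A/2$. So the right side is at most $A^2/(2\lambda t)$. Summing over $t\le n$, with $\Phi_1=0\le\Phi_{n+1}$, gives the bound. $\square$

*Remark (agreement with [1]):* The DFT regressor is constructed in [1] as an evaluation of (1), and its closed form can be read off from (5). The coefficient of $w_r$ in $\kappa_p$ is $\gamma_p$ if $r=p$, and zero if $r$ is a proper ancestor or descendant of $p$. Any other $r$ lies at or below a unique $q\in\mathcal B(p)$. Its coefficient is $\gamma_p$ times the fraction of prunings at $q$ that contain $r$, namely
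$$\frac{\gamma_p}{\beta_{h(q)}}\prod_{i=1}^{l(r)-l(q)}\beta_{h(q)-i}.$$
These are the numbers $\rho(p,r)$ of [1].

Here we follow the displayed formulas of [1], because its pseudocode has two indexing slips. The inner loop of the first listing refers to the active leaf instead of the current node, and the second listing loops over leaves where all nodes are needed. At $d=0$ the listings and the formulas coincide.

### B. Proof of Theorem 2

Projecting $\mathbf w_t$ onto $V$ changes neither the errors nor the recursion $\mathbf w_{t+1}=\mathbf w_t+\mu_te_t\mathbf z_t$. We may thus assume that $\mathbf w_t,\mathbf w\in V$. Below, $C_1,C_2,C_3$ depend only on $D,Z,\lambda,L$.

Since $|e_t|\le D+Z\|\mathbf w_t\|$, we have
$$\|\mathbf w_{t+1}-\mathbf w_t\|\le C_1(1+\|\mathbf w_t\|)/t. \tag{7}$$
Applying (7) at most $L$ times shows that $\|\mathbf w_t-\mathbf w_j\|\le C_2(1+\|\mathbf w_j\|)/j$ throughout the block that starts at $j$. By (3), the sum of $Q_t(\mathbf u_j)$ over this block is nonpositive. Moreover,
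$$|Q_t(\mathbf u_t)-Q_t(\mathbf u_j)|\le(c+Z^2)\,\|\mathbf w_t-\mathbf w_j\|\,\|\mathbf u_t+\mathbf u_j\|.$$
Summing (6) over the block therefore gives
$$\sum_{t=j}^{j+L-1}\big(e_t^2-e_t^2(\mathbf w)\big)+\Phi_{j+L}-\Phi_j\le\frac{C_3}{j}\big(1+\|\mathbf w_j\|^2+\|\mathbf w\|^2\big). \tag{8}$$

First take $\mathbf w=\mathbf 0$, and let $K=2(LD^2+C_3)/(cL)$. For $j\ge 2C_3/(cL)$, inequality (8) implies
$$(j-1+L)\|\mathbf w_{j+L}\|^2\le\Big(j-1+\frac L2\Big)\|\mathbf w_j\|^2+\frac L2K .$$
Thus $\|\mathbf w_{j+L}\|^2\le\max(\|\mathbf w_j\|^2,K)$. Inequality (7) covers the earlier times and the interiors of the blocks. Hence $\|\mathbf w_t\|$ and $|e_t|$ are bounded in terms of $D,Z,\lambda,L,\|\mathbf w_1\|$.

Now let $n$ be a multiple of $L$, and let $\mathbf w\in V$ attain the minimum in $R_n$. A least squares fit is an orthogonal projection of the data, so (3) gives
$$cn\|\mathbf w\|^2\le\sum_{t=1}^n(\mathbf w^T\mathbf z_t)^2\le\sum_{t=1}^nd_t^2\le nD^2.$$
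The right side of (8) is then $O(1/j)$, uniformly in $n$. Summing over the blocks yields $R_n=O(1+\ln n)$. Finally, $R_{n+1}\le R_n+e_{n+1}^2$ and $R_0=0$, so an incomplete last block adds only a constant. $\square$

## IV. Mixtures with Adaptive Soft Separator Functions

The DAT regressor uses (1) and (2) with the separators
$$s_{t,p}=s^++\frac{1-2s^+}{1+\exp(\mathbf x_t^T\boldsymbol\theta_{t,p})},\qquad 0<s^+<\tfrac12 .$$
Let $T_{t,q}$ be the sum of $\kappa_{t,r}\hat\delta_{t,r}$ over the nodes $r$ at or below $q$. In this notation, the boundary update of [1, Algorithm 2] with step size $\eta_t$ reads
$$\boldsymbol\theta_{t+1,p}=\boldsymbol\theta_{t,p}-\eta_te_t\big[(1-s_{t,p})T_{t,p0}-s_{t,p}T_{t,p1}\big]\mathbf x_t. \tag{9}$$

**Theorem 3:** *The DAT regressor can be run in $O(m2^d)$ operations per sample. It satisfies the regret bounds of Theorems 1 and 2 under their respective hypotheses.*

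This contains [1, Theorem 3].

### A. Proof of Theorem 3

Identities (4)–(6) hold for arbitrary node outputs, so both regret proofs apply unchanged. One pass from the root to the leaves computes all $\alpha_p,\gamma_p,b_p$, and hence (5). One pass back computes $T_q=\kappa_q\hat\delta_q+T_{q0}+T_{q1}$, without the last two terms at a leaf, and applies (9), (2) and (4). Each node costs $O(m)$ operations. $\square$

## V. Comparisons and Examples

### A. Computational Complexities

For $d\ge1$ the costs per sample are as follows.

| Regressor | Cost in [1, Table I] | Cost using (4) and (5) |
|---|---|---|
| DFT | $O(md2^d)$ | $O(md)$ |
| DAT | $O(m4^d)$ | $O(m2^d)$ |

With hard separators, the unconstrained mixture thus has the same order of cost as context tree weighting [5].

### B. Bounded Data Do Not Imply Bounded Gradients

Take $d=0$, $m=1$, $x_t=1$, $v_1=1$, $w_1=0$ and $\mu_t=1/t$. Let $d_1=6$ and $d_t=0$ afterwards. Then $v_2=7$ and $w_2=6$, and for $t\ge2$,
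$$v_{t+1}=v_t(1-w_t/t),\qquad w_{t+1}=w_t(1-v_t^2/t).$$
If $|v_t|,|w_t|\ge3t$, both magnitudes at least double. By induction they do so at every $t\ge2$. Every loss is $2$-strongly convex, since $|z_t|=|v_t|\ge1$. Yet the errors grow at least exponentially, while $w=0$ has total loss $36$. The gradient bound in the proof of [1] is therefore a genuine hypothesis.

### C. Sequences That Satisfy the Block Condition

At any depth, fix the node regressors and separators, and let $\mathbf x_t$ have period $L$. Then the outputs in each block are the same and span $V$. So (3) holds for some $\lambda>0$, and Theorem 2 applies to every bounded sequence $d_t$.

The hypotheses can also hold when the regressors are trained by (2). Take $d=m=1$, $\mu_t=2/t$ and $x_t=(-1)^{t+1}$, and send $+1$ to node $0$ and $-1$ to node $1$. Start from $v_{1,\epsilon}=v_{1,0}=1$ and $v_{1,1}=-1$. Choose $d_t$ recursively so that the errors repeat the pattern $\xi,\xi,-\xi,-\xi$, where $\xi>0$.

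The increments of each leaf regressor form an alternating series with decreasing magnitudes, and the root receives the increments of both leaves. So every $v_{t,p}$ stays within $O(\xi)$ of its initial value. Hence $\mathbf z_t$ alternates between $[1,1]^T+O(\xi)$ and $[-1,1]^T+O(\xi)$, and (3) holds with $L=2$ and $\lambda=1$ for small $\xi$. By (2), the weight increments are
$$\Delta w_p=v_p\,\Delta v_p=\tfrac12\Delta(v_p^2)-\tfrac12(\Delta v_p)^2 .$$
Since $|\Delta v_p|\le2\xi/t$, the weights are bounded, and therefore so is $d_t$.

## VI. Concluding Remarks

The theorem of [1] rests on two identities: (5) evaluates the mixture from subtree averages, and (6) telescopes to the regret bound. Neither depends on how the node outputs arise, so one argument serves fixed and adaptive trees, and it extends to persistently exciting outputs. As in [1], the hypotheses constrain quantities produced during the run, and the step size uses the curvature $\lambda$. Section V-B shows that bounded data alone do not suffice for these updates.
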